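# A short proof of subsequential convergence for the zero norm based analysis model with convex fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Li, Yao, Ma and Bao solved the $\ell_0+\ell_2$ analysis model by an inexact augmented Lagrangian method. For a smooth, convex, lower bounded fidelity term and vanishing tolerances, they proved that a subsequence converges to a local minimizer, provided that the transform is a wavelet tight frame and the primal and dual iterates are bounded. In this paper, we give a short, self-contained proof of this theorem and of the feasibility and KKT statements that accompany it. The proof tests the stopping criterion only along directions in which the multiplier and the penalty cancel, and it uses no subdifferential calculus. Under the same conditions on the fidelity and the tolerances, it shows that every accumulation point is a local minimizer for any linear transform. For a tight frame, it also shows that the boundedness hypothesis can be removed.

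Keywords: $\ell_0$ optimization, augmented Lagrangian method, local minimizer, image smoothing and reconstruction

## 1. Introduction

Counting the nonzero gradients or wavelet coefficients of an image is an effective way to keep its edges during smoothing and reconstruction [1, 2]. To suppress the isolated spots that such a count can leave, Song *et al* [3] added a quadratic term and considered the minimization

$$\min_{u\in\mathbb R^n} F(u)=f(u)+\frac{\beta}{2}\|Wu\|^2+\lambda\|Wu\|_0. \tag{1}$$

Here $f$ is the data fidelity, $W\in\mathbb R^{m\times n}$, $\lambda,\beta>0$, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. They applied an inexact augmented Lagrangian method to the split form

$$\min_{u,y}\ f(u)+\frac{\beta}{2}\|y\|^2+\lambda\|y\|_0,\quad\text{s.t. } Wu=y. \tag{2}$$

The method produces primal iterates $(u^k,y^k)$ and multipliers $z^k$. Suppose that $f$ is convex and lower bounded with a Lipschitz gradient, and that the subproblem tolerances tend to zero. Their main result [3, theorems 3.4 and 3.6] then has three parts.

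1. The residual $Wu^k-y^k$ tends to zero.
2. If $\{(u^k,y^k,z^k)\}$ is bounded, some accumulation point of $\{(u^k,y^k)\}$ is a KKT point of (2).
3. If, in addition, $W$ is a wavelet tight frame ($W^\top W=I$), some accumulation point of $\{u^k\}$ is a local minimizer of (1).

The method descends from those of Lu and Zhang [4] and Chen *et al* [5], and the proof of part 1 in [3] follows [5]. Part 3 is reached in several stages. A limit of the multipliers yields a KKT point, and a chain rule inclusion makes it a critical point of (1). A separate theorem of Feng and Wu [6], which rests on subdifferential regularity and a sum rule, then shows that critical points are local minimizers.

We know of no other proof for this algorithm. Ren and Xiao [7] recently studied the same model, but with different multiplier updates. Safeguarded augmented Lagrangian methods have short feasibility proofs [8, 9], because they confine the multiplier estimates to prescribed sets. The method of [3] does not do so. For unrestricted multipliers and other penalty rules, Grapiglia and Yuan [10] and Adeoye *et al* [11] showed that $\|z^k\|^2/\rho_k$ grows at most linearly in $k$, where $\rho_k$ is the penalty parameter. That estimate alone does not give part 1.

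For a convex, continuously differentiable, lower bounded $f$ and vanishing tolerances, this paper makes the following contributions.

- All three parts are proved directly from the definitions. The directions $(d,Wd)$ leave the residual unchanged, so the multipliers cancel before any limit is taken. One local inequality then gives both the KKT conditions and local minimality.
- Every accumulation point of $\{u^k\}$ is shown to be a local minimizer, for arbitrary $W$ and with no assumption on the multipliers.
- Part 1 is reduced to one estimate, $\|z^k\|^2=O(\rho_k)$. The same estimate shows that $\{u^k\}$ is bounded whenever $f+\frac\beta2\|W\cdot\|^2$ is coercive, which includes every tight frame.

Section 2 recalls the method and its two imaging applications. Section 3 contains the proofs, section 4 compares them with earlier arguments, and section 5 concludes.

## 2. The approach

Throughout, $f:\mathbb R^n\to\mathbb R$ is **convex, continuously differentiable and bounded below**, and $W$ is arbitrary unless stated otherwise. We write

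$$G(u)=f(u)+\frac\beta2\|Wu\|^2$$

for the smooth part of $F$, and call $G$ coercive if $G(u)\to\infty$ as $\|u\|\to\infty$. Two definitions are needed.

**Definition 2.1.** Let $h$ be a real-valued, lower semicontinuous function.

- A vector $\xi$ is a Fréchet subgradient of $h$ at $x$ if
$$h(x')\geqslant h(x)+\langle \xi,x'-x\rangle+o(\|x'-x\|)\quad\text{as }x'\to x. \tag{3}$$
- The limiting subdifferential $\partial h(x)$ consists of all limits of Fréchet subgradients at points $x^j\to x$ with $h(x^j)\to h(x)$.

**Definition 2.2.** A pair $(u,y)$ is a KKT point of (2) if, for some $z$,

$$\nabla f(u)+W^\top z=0,\qquad z-\beta y\in\lambda\,\partial\|y\|_0,\qquad Wu=y. \tag{4}$$

### 2.1. The inexact augmented Lagrangian method

For $\rho>0$, put

$$L_\rho(u,y,z)=f(u)+\frac\beta2\|y\|^2+\lambda\|y\|_0+\langle z,Wu-y\rangle+\frac\rho2\|Wu-y\|^2. \tag{5}$$

We denote the residual by $s^k=Wu^k-y^k$. Algorithm 1 is the method of [3], indexed as in the stopping criterion and the proofs of that paper.

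> **Algorithm 1.** Inexact augmented Lagrangian method [3].
>
> **Initialization:** $u^0$, $y^0=Wu^0$, $z^1$, $\rho_1>0$, $\eta,\tau\in(0,1)$, $\gamma>1$, $\Gamma>F(u^0)$ and tolerances $\epsilon_k>0$.
>
> **For** $k=1,2,\dots$
>
> (Step 1). Find $(u^k,y^k)$ with
> $$\operatorname{dist}\big(0,\partial_{u,y}L_{\rho_k}(u^k,y^k,z^k)\big)\leqslant\epsilon_k\quad\text{and}\quad L_{\rho_k}(u^k,y^k,z^k)\leqslant\Gamma. \tag{6}$$
>
> (Step 2). Set $z^{k+1}=z^k+\rho_ks^k$.
>
> (Step 3). If
> $$\|s^k\|\leqslant\eta\|s^{k-1}\|, \tag{7}$$
> set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max(\gamma\rho_k,\|z^{k+1}\|^{1+\tau})$.

Like parts 1–3, our results concern any infinite sequence generated in this way, whichever solver performs step 1. The finite termination of one particular solver is a separate question, treated in [3, theorem 3.3]. We neither use nor reprove that result.

### 2.2. Applications in image smoothing and CT reconstruction

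**Image smoothing.** Here $f(u)=\frac12\|u-b\|^2$ for an input image $b$, and $W$ is the discrete gradient. This $W$ is not a tight frame, so part 3 does not cover it. However, $G$ is coercive because $f$ is.

**CT reconstruction.** Here $f(u)=\frac12\|Au-b\|^2$ for a projection operator $A$ and data $b$, and $W$ is a wavelet tight frame. For any tight frame, $G(u)\geqslant\inf f+\frac\beta2\|u\|^2$, so $G$ is coercive however few views are measured.

When the tolerances vanish, theorem 3.3 below therefore applies to both problems with no hypothesis on the iterates.

## 3. Convergence analysis

We first establish feasibility and the KKT conditions, and then deduce local minimality.

**Theorem 3.1.** *Let $f$ be as in section 2, and let algorithm 1 generate $\{(u^k,y^k,z^k)\}$ with $\epsilon_k\to0$. Then:*

(*a*) $Wu^k-y^k\to0$.

(*b*) *For every accumulation point $u^*$ of $\{u^k\}$, the pair $(u^*,Wu^*)$ is an accumulation point of $\{(u^k,y^k)\}$ and a KKT point of (2).*

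By step 2, the second condition in (6) reads

$$f(u^k)+\frac\beta2\|y^k\|^2+\lambda\|y^k\|_0+\frac{\|z^{k+1}\|^2-\|z^k\|^2}{2\rho_k}\leqslant\Gamma. \tag{8}$$

With $c=\sqrt{2(\Gamma-\inf f)}$, this gives $\|z^{k+1}\|^2\leqslant\|z^k\|^2+c^2\rho_k$, and hence

$$\|z^{k+1}\|\leqslant\|z^k\|+c\sqrt{\rho_k}. \tag{9}$$

The proof of the theorem uses one lemma. The lemma is immediate when $\{z^k\}$ is bounded, so a reader who wants only parts 2 and 3 as stated in [3] may skip its proof.

**Lemma 3.2.** *The sequence $a_k=\|z^k\|/\sqrt{\rho_k}$ is bounded.*

**Proof.** Fix $N$, and let $M=a_k$ be the largest of $a_1,\dots,a_N$. Let $j\leqslant k$ be the first index with $\rho_j=\rho_k$. Either $j=1$ or $\rho_j\geqslant\gamma\rho_{j-1}$, so (9) gives

$$a_j\leqslant a_1+\frac{M+c}{\sqrt\gamma}.$$

For $j\leqslant i<k$, iteration $i$ leaves the penalty unchanged, so it passes the test (7). By step 2 and the triangle inequality,

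$$a_{i+1}-a_i\leqslant\sqrt{\rho_k}\,\|s^i\|\leqslant\eta^{i-j}\sqrt{\rho_k}\,\|s^j\|\leqslant\eta^{i-j}(a_j+a_{j+1})\leqslant 2M\eta^{i-j}.$$

Also $a_{i+1}-a_i\leqslant c$ by (9). The increment is therefore at most the geometric mean $\sqrt{2cM\eta^{i-j}}$ of these two bounds. Summing over $i$, we obtain

$$M\leqslant a_1+\frac{M+c}{\sqrt\gamma}+\frac{\sqrt{2cM}}{1-\sqrt\eta}. \tag{10}$$

Since $\gamma>1$, this bounds $M$ independently of $N$. □

**Proof of theorem 3.1.** (a) If (7) fails only finitely often, then $s^k\to0$ geometrically. Otherwise $\rho_k\to\infty$, and (9) and lemma 3.2 give

$$\|s^k\|=\frac{\|z^{k+1}-z^k\|}{\rho_k}\leqslant\frac{2a_k+c}{\sqrt{\rho_k}}\to0.$$

(b) Let $u^k\to u^*$ along a subsequence $\mathcal K$. By (a), $y^k\to y^*:=Wu^*$ along $\mathcal K$. Let $J=\{i: y_i^*=0\}$, and let $W_J$ consist of the rows of $W$ indexed by $J$. Fix $d\in\ker W_J$, where $\ker W_J=\mathbb R^n$ if $J$ is empty.

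Consider the open set $U=\{(u,y): y_i\neq0\text{ for all }i\notin J\}$. At a point of $U$, a small move $t(d,Wd)$ changes neither $Wu-y$ nor $\|y\|_0$, so only the first two terms of (5) vary. Applying (3) with both signs of $t$, we see that every Fréchet subgradient $\xi$ of $L_\rho(\cdot,\cdot,z)$ at $(u,y)\in U$ satisfies

$$\langle\xi,(d,Wd)\rangle=\langle\nabla f(u),d\rangle+\beta\langle y,Wd\rangle. \tag{11}$$

The right side is continuous and $U$ is open, so (11) also holds for limiting subgradients. For large $k\in\mathcal K$ we have $(u^k,y^k)\in U$, and (6) yields

$$\big|\langle\nabla f(u^k),d\rangle+\beta\langle y^k,Wd\rangle\big|\leqslant\epsilon_k\|(d,Wd)\|.$$

In the limit, $\langle\nabla G(u^*),d\rangle=0$. Thus $\nabla G(u^*)$ lies in $(\ker W_J)^\perp=\operatorname{range}W_J^\top$. That is, there is a vector $v\in\mathbb R^m$, vanishing outside $J$, with

$$\nabla G(u^*)+W^\top v=0. \tag{12}$$

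Moreover, for all $y$ near $y^*$,

$$\lambda\|y\|_0\geqslant\lambda\|y^*\|_0+\langle v,y-y^*\rangle. \tag{13}$$

Indeed, this holds coordinate by coordinate as soon as $y_i\ne0$ for $i\notin J$ and $|v_iy_i|\leqslant\lambda$ for $i\in J$. By (3) and (13), $v\in\lambda\,\partial\|y^*\|_0$. Together with (12), this shows that $(u^*,y^*)$ satisfies (4) with $z=\beta y^*+v$. □

Local minimality follows from the same two relations (12) and (13).

**Theorem 3.3.** *Under the assumptions of theorem 3.1, every accumulation point of $\{u^k\}$ is a local minimizer of (1). If $G$ is coercive, in particular if $W$ is a tight frame, then $\{u^k\}$ is bounded, so such a point exists.*

**Proof.** Let $u^*$ be an accumulation point, and take $v$ as above. By the convexity of $G$ and (12),

$$G(u)\geqslant G(u^*)-\langle v,Wu-Wu^*\rangle\quad\text{for all }u.$$

Adding (13) with $y=Wu$ gives $F(u)\geqslant F(u^*)$ for all $u$ near $u^*$.

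For the second claim, (8) gives $f(u^k)+\frac\beta2\|y^k\|^2\leqslant\Gamma+a_k^2/2$. By lemma 3.2 and the lower bound on $f$, both $\{f(u^k)\}$ and $\{y^k\}$ are bounded. So is $\{Wu^k\}$, by theorem 3.1(a). Hence $\{G(u^k)\}$ is bounded, and coercivity bounds $\{u^k\}$. □

**Remark 1.** We record two consequences of the proofs.

- Theorem 3.1(a) is part 1 of the result of [3]. Since a bounded sequence has an accumulation point, theorem 3.1(b) contains part 2 and theorem 3.3 contains part 3.
- When (7) fails, we used only $\rho_{k+1}\geqslant\gamma\rho_k$. Both theorems therefore remain true if the term $\|z^{k+1}\|^{1+\tau}$ is deleted from algorithm 1.

## 4. Comparison with earlier proofs

Table 1 shows what replaces each stage of the original argument.

**Table 1.** The ingredients of the two proofs.

| Conclusion | Proof in [3], with [6] | Proof in section 3 |
|---|---|---|
| Feasibility | The $\tau$-rule gives $z^k/\rho_k\to0$, and then $s^k\to0$, at the penalty increases. Both limits are then extended to all indices. | The scalar inequality (10) |
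| KKT point | A formula for $\partial\Vert\cdot\Vert_0$, the subdifferential of $L_\rho$ and a second subsequence for the multipliers | The identity (11), in which no multiplier appears, and the inequality (13) |
| Critical point of (1) | $W^\top W=I$ and a chain rule inclusion | Not needed |
| Local minimizer | Theorem 3.1 of [6], proved through horizon subdifferentials, regularity and a sum rule | Adding (13) to the gradient inequality for $G$ |

Several of our ingredients come from earlier work. Summing geometrically decreasing residuals while the penalty is constant is taken from [3, 5]. The two cases in the proof of theorem 3.1(a) are standard; see [8, 9]. The scaled multiplier $z^k/\sqrt{\rho_k}$ and its one-step bound appear in [10, proof of lemma 2.5] and [11, theorem 4.2]. What lemma 3.2 adds is the geometric mean of the two increment bounds. This limits the growth at a fixed penalty to order $\sqrt M$, which the factor $\gamma^{-1/2}$ absorbs.

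The principle that a minimizer on a fixed support is a local minimizer of an $\ell_0$ model is well known [6, 12, 13]. Inequality (13) is a local form of the elementary inclusion in [3, lemma 3.5]. It is also known that weak constraint qualifications can replace bounded multipliers in the passage to a KKT point [5, 8]. For problem (2), identity (11) reduces that passage to the fact that $(\ker W_J)^\perp=\operatorname{range}W_J^\top$.

## 5. Conclusion

We have given an elementary proof of the convergence theorem of Song *et al*, based on one multiplier estimate, one directional identity and one local inequality. For a convex, continuously differentiable, lower bounded fidelity and vanishing tolerances, the residual tends to zero and every accumulation point is a local minimizer. Such a point exists whenever the smooth part of the objective is coercive, as it is in the image smoothing and CT models of section 2.2. As in [3], the convergence obtained is along subsequences.
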